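# Comparative Shopping under Linear Thresholds: Rigidity and a Two-Product Approximability Dichotomy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several models of competitive viral marketing activate users by the Linear Threshold process, and then apply a local rule that decides which product a user adopts and whether she later switches. We ask which rules allow seeds to be selected with a guarantee. Call a rule *neutral* if it gives every merchant the same expected spread as the K-LT model. For any number of products, we prove that all merchants' spreads are submodular if and only if the rule is neutral.

Our main result is a dichotomy for two products. It covers every local rule that depends on influence weights only through their ratios, with arbitrary memory, switching and favoritism. On acyclic networks in which each user has a shopping window, seeding a merchant against a fixed rival admits a $(1-1/e-\epsilon)$-approximation if the rule is neutral on these networks. Otherwise it is **NP**-hard to approximate within $n^{1-\epsilon}$. For the Dynamic State Switching and weight-proportional models, the same hardness holds without windows.

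Switching itself need not be an obstacle. On networks without windows, users who keep imitating their friends are neutral in the long run. For neutral rules, concave contracts and small seeds, the host has a profit guarantee that is independent of the number of merchants.

## 1 INTRODUCTION

Influence maximization [9] asks for a few seed users who trigger a large cascade. When merchants compete, a model must also say which product each influenced user buys. A common design keeps Linear Threshold (LT) activation and adds a rule for this choice. In the weight-proportional competitive LT (WPCLT) model [2], a user copies a random active friend. In the K-LT model [11], she copies a random *newly* active friend. In the Dynamic State Switching (DSS) model of Chang et al. [3], she takes the most strongly recommended product and may later change her mind.

Chang et al. introduced DSS so that a social network host could account for comparative shopping and still select seeds with a guarantee. Their goal raises a general question: *which ways of comparing and switching products are compatible with any guarantee?* Earlier work treats individual models. K-LT is submodular [11], WPCLT is not [2], and DSS was claimed to be [3]. We treat all local rules at once.

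**Rigidity.** A rule is *neutral* if its expected spreads equal those of K-LT. We show that no other rule makes every merchant's spread submodular. So if price, ranking or majority opinion moves any expected market share, submodularity is lost. In particular, the submodularity theorem of [3] is false.

**A Dichotomy.** A rule that is nearly neutral might still be expected to allow a good approximation. For two products and scale-free rules, it does not. Let each user have a window in which she shops. A single deviation from neutrality, however small and on whatever acyclic network, then makes it **NP**-hard to approximate a merchant's best spread within $n^{1-\epsilon}$. This is essentially the worst possible, since any one seed is an $n$-approximation. The proof treats the rule as a black box. It turns the deviating network into a noisy gate, amplifies the gate, and builds circuits that tolerate seeds placed inside them.

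**Switching with Guarantees.** Neutral rules can involve unlimited switching. We give two examples, one of which rests on random spanning forests. They yield a guarantee of the kind sought in [3].

**Contributions and Roadmap.**

- We characterize the local rules with submodular spreads, for any number of products (§ 2.3).
- We prove the dichotomy for scale-free two-product rules on acyclic networks with windows. Among such rules without switching, only K-LT is approximable unless **P** = **NP** (§ 3).
- We prove $n^{1-\epsilon}$-hardness of seeding against a fixed rival under DSS and WPCLT, without windows (§ 3).
- We give neutral switching rules, and a host algorithm for concave contracts and small seeds (§ 4).
- We discuss related work (§ 5) and the cases left open (§ 6).

## 2 PRELIMINARIES

A network is a directed graph $G=(V,E)$ on $n$ users, with positive rational weights satisfying $\sum_u w_{u,v}\le 1$. The in-neighbors of a user are her *friends*. There are $h$ merchants, each with one product. An allocation $\mathbb S=(S_1,\dots,S_h)$ consists of disjoint seed sets. A seed in $S_i$ is active from step 0 and always holds product $i$.

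### 2.1 Local Shopping Rules

Each user $v$ has an independent uniform threshold $\theta_v\in(0,1]$ and a *window* $[s_v,e_v]$, where $1\le s_v\le e_v\le\infty$. She enters the market at step $s_v$ and stops reconsidering after step $e_v$. A network is *without windows* if every window is $[1,\infty]$. A non-seed $v$ behaves as follows.

**(1) Activation.** At each step $t\ge s_v$, she observes the friends who were active at step $t-1$, with their weights and products. She becomes active, permanently, when the observed weight first reaches $\theta_v$.

**(2) Adoption.** On activation she picks a product.

**(3) Switching.** She picks again at each later step $t\le e_v$. If she is activated at or after $e_v$, her first pick is final.

Her *record* lists her observations and earlier picks. It starts at her first nonempty observation, and steps are numbered from there. Friends in the record can be told apart but have no names.

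**Definition 1. (Rule).** *A rule maps each record to a probability distribution on the products occurring in it. Every pick is a fresh draw from this distribution. The rule is* scale-free *if multiplying all weights in a record by a common factor leaves the distribution unchanged.*

The rule is fixed and common to all users. It may treat products differently, for example according to their prices. The *spread* $\sigma_i(\mathbb S)$ is the limit, as $t\to\infty$, of the expected number of users holding product $i$ at step $t$. We consider rules for which these limits exist.

**Existing models.** The following rules are all scale-free.

- K-LT [11] copies a newly observed friend, drawn in proportion to weight, and never switches.
- WPCLT [2] does the same with all observed friends.
- DSS [3] adopts a product of largest observed weight. It switches to a product that has both a larger weight and a higher price per adoption.

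**Trails.** Let each user $v$ independently choose at most one *parent*, choosing $u$ with probability $w_{u,v}$. Activate a non-seed $v$ when she first observes her parent to be active. This gives the same joint law of activation times as the thresholds do [9]. The usual proof is unaffected by windows: in both processes, an inactive user whose observed weight rises from $W'$ to $W$ is activated with probability $(W-W')/(1-W')$.

The *trail* of $v$ starts at $v$ and follows parents until it stops or would repeat a user. A user is eventually active exactly when her trail meets a seed. Let $\ell_i(\mathbb S)$ be the expected number of users for whom the first seed on the trail lies in $S_i$. This is the K-LT spread [11]. Writing $\sigma(S)$ for the ordinary LT spread, every rule satisfies

$$\sum_i\sigma_i(\mathbb S)=\sum_i\ell_i(\mathbb S)=\sigma\Big(\bigcup_i S_i\Big).\tag{1}$$

**Definition 2. (Neutrality).** *A rule is neutral on a class of networks if $\sigma_i(\mathbb S)=\ell_i(\mathbb S)$ for every network in the class, every allocation and every $i$.*

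### 2.2 Problem Definition

**Definition 3. (MERCHANT SEEDING).** *Given a network, a merchant $i$, the seeds of its rivals and a budget $K$, choose at most $K$ of the remaining users as $S_i$ so as to maximize $\sigma_i$.*

A host faces this problem when it serves a new merchant after committing seeds to others. Our hardness results concern its optimal value.

The host may also allocate all seeds together. In [3], merchant $i$ has a demand $I_i$ and a budget $B_i$, and $\gamma_p,\gamma_r\ge0$ are penalty and reward rates. Up to an additive constant, the merchant pays

$$g_i(x)=\frac{B_i}{I_i}\Big(\gamma_p\min\{x,I_i\}+\gamma_r\max\{x-I_i,0\}\Big)$$

for spread $x$. The contract is concave when $\gamma_r\le\gamma_p$.

**Definition 4. (HOST PROFIT MAXIMIZATION [3]).** *Given seed costs $c(v)>0$, maximize $P(\mathbb S)=R(\mathbb S)-C(\mathbb S)$, where $R(\mathbb S)=\sum_i g_i(\sigma_i(\mathbb S))$ and $C(\mathbb S)$ is the total seed cost.*

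### 2.3 Problem Characteristics

As in [3], a function of allocations is *submodular* if the gain from giving a user to a merchant never increases when the seed sets grow.

**Example 1.** *Let a user have two friends $u$ and $v$, of weights $2/3$ and $1/3$. Let two merchants pay $p_1>p_2$ per adoption, and use DSS. Giving $u$ to merchant 1 earns $5p_1/3$ when there is no other seed. It earns $2p_1-p_2/3$, which is more, when $v\in S_2$. This contradicts Theorem 2 of [3], on which the approximation proofs there rely.*

The next theorem shows that adjusting the rule cannot repair this, short of reproducing the K-LT revenue.

**Theorem 1. (Rigidity).** *Fix any rule and any $h$. Let $\mathcal N$ be the class of all networks or of all acyclic networks, with or without windows.*

1. *Every $\sigma_i$ is submodular in $S_i$, for all rival seeds and all networks in $\mathcal N$, if and only if the rule is neutral on $\mathcal N$.*
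2. *Fix prices $p_i$. If $\sum_i p_i\sigma_i$ is submodular on every network in $\mathcal N$, then it equals $\sum_i p_i\ell_i$ on $\mathcal N$. For two merchants with different prices, this forces neutrality.*

*Proof.* A user counts toward $\ell_i$ exactly when $S_i$ meets the part of her trail that precedes all rival seeds. So $\ell_i$ is a weighted coverage function of $S_i$, and neutrality implies submodularity.

For the converse, fix a network and an allocation $\mathbb S$, and write $\sigma_i,\ell_i$ for their values there. Build a new network in $\mathcal N$ as follows. Delete all edges into seeds. For each $j$, add a user $z_j$ with an edge of weight 1 to every member of $S_j$. If there are windows, give the former seeds the window $[1,\infty]$ and delay the other windows by one step. Giving each $z_j$ to merchant $j$ now reproduces the original process one step later, so merchant $i$ has spread $1+\sigma_i$.

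Take a set $J$ of merchants and $i\notin J$, and put $X=\bigcup_{j\in J}S_j$. We compare the effect of giving $z_i$ to merchant $i$ in three nested allocations:

- (A) no seeds;
- (B) $z_j$ is given to $j$ for each $j\in J$;
- (C) as in (B), and $X$ is given to merchant $i$.

In (A) and (C), no rival product reaches a non-seed. Moreover, a trail that reaches a former seed continues only to the corresponding $z_j$. In both cases, adding $z_i$ therefore raises merchant $i$'s spread by exactly $1+\ell_i$ and changes no other spread.

For part 1, let $J$ contain all rivals. The gain in (B) is $1+\sigma_i$, and by submodularity it is at least the gain in (C). Thus $\sigma_i\ge\ell_i$ for every $i$, and (1) forces equality.

For part 2, the revenue gain in (B) lies between the gains in (C) and (A), so it equals $p_i(1+\ell_i)$. Adding $z_1,\dots,z_h$ in turn gives $\sum_i p_i\sigma_i=\sum_i p_i\ell_i$. For $h=2$ and $p_1\ne p_2$, this equation and (1) give $\sigma_i=\ell_i$. □

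Reverse influence sampling [1] estimates a spread by testing whether $S_i$ meets a random set drawn independently of $S_i$. Such an estimator has a submodular mean. It can thus be unbiased for all merchants and networks only under a neutral rule.

## 3 THE APPROXIMABILITY DICHOTOMY

We first state the results. We then extract a gate from a non-neutral rule (§ 3.1), amplify it (§ 3.2), and derive hardness (§ 3.3).

**Theorem 2. (Dichotomy).** *Fix a scale-free rule for two products and a constant $\epsilon>0$. Consider MERCHANT SEEDING on acyclic networks with windows.*

1. *If the rule is neutral on these networks, there is a randomized polynomial-time $(1-1/e-\epsilon)$-approximation.*
2. *Otherwise the problem is **NP**-hard to approximate within $n^{1-\epsilon}$, even when the rival has one seed.*

Part 2 extends to more products whenever the rule is non-neutral on some pair of them, since the others can be left unseeded.

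**Corollary 1. (Uniqueness of K-LT).** *A scale-free two-product rule without switching either agrees with K-LT on every record that can arise, or falls under part 2 of Theorem 2.*

*Proof.* Without switching, a record at activation consists of batches of friends who arrive at given steps, the last batch at the step of activation. Realize it at a user $o$ by feeding her from seeds along disjoint paths of suitable lengths, with weight 1 on all but the final edges. Let the last batch have weight $W$, of which $W_i$ holds product $i$. Let $\psi$ be the probability that the rule picks $i$ on this record.

Deleting the edges from the last batch to $o$ lowers $\sigma_i$ by $W\psi$ and lowers $\ell_i$ by $W_i$. Neutrality thus gives $\psi=W_i/W$, which is the K-LT rule. □

For the other models of § 2.1, windows are unnecessary and the conclusion is stronger. Call a rule without switching *order-blind* if a user who is activated while observing two friends of weight $1/2$ with different products picks each product with probability $1/2$, regardless of when the friends arrived. WPCLT is order-blind. So is adoption in proportion to any positive power of the observed product weights.

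**Theorem 3. (Hardness without Windows).** *Fix $0<\epsilon<1/4$. Use an order-blind rule, or DSS with any prices and tie-breaking. On acyclic networks without windows and with one rival seed, it is **NP**-hard to distinguish the following cases.*

- *Yes: some set of at most $n^{\epsilon}$ seeds has spread at least $n^{1-\epsilon}$.*
- *No: every seed set $S$ has spread at most $n^{\epsilon}|S|$.*

With budget $\lfloor n^\epsilon\rfloor$, this is a gap of $n^{1-3\epsilon}$. It also applies to profit. If the new merchant pays 1 per adoption and each seed costs $\lceil\sqrt n\rceil$, it is **NP**-hard to decide whether any campaign for this merchant covers its cost.

### 3.1 From a Deviation to a Gate

Call the products red and blue. A user is *steady* if she never changes her product.

A *gate* is an acyclic group of new users, each with incoming weight exactly 1. It is fed by two existing users, the *carrier* $c$ and the *messenger* $m$. One of its users is the output, written $T(c;m)$, and only the output has edges leaving the gate. The trail of the output leaves through one of the two inputs. The *leak* $a$ is the probability that it leaves through the messenger.

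A gate has a duration $d$, and it can be scheduled at any step $\tau$ by shifting its windows. An input is *present* if it is active by step $\tau$, and *absent* if it is inactive through step $\tau+d$. We require two properties.

**(G1)** The output is steady. If its trail leaves through a present input, it is active by step $\tau+d$. If no input is activated after $\tau$, the output is not activated after $\tau+d$. All of this holds even if the gate contains seeds.

**(G2)** Suppose that the gate contains no seed, and that its inputs are steady, present and of different colors. Then, whatever happened upstream, the output takes the messenger's color with probability $b$ if that color is blue, and with probability $r$ if it is red.

**Lemma 1.** *If a scale-free two-product rule is not neutral on acyclic networks with windows, then for some naming of the colors it has a gate with $b>a$ and $b\ge r$.*

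*Proof.* Take a network $H$ and an allocation that violate neutrality, and delete the edges into seeds. By (1), the blue spread differs from its K-LT value. Hence there are a finite step $t^*\ge\max_v s_v+|V(H)|$ and a user $o$ with

$$\Pr[o\text{ is blue at step }t^*]\ne\Pr[\text{the first seed on the trail of }o\text{ is blue}].\tag{2}$$

Replace each $e_v$ by $\min\{e_v,t^*\}$. This preserves (2).

We next make all incoming weights sum to 1. For a set $A$ containing the seeds, put $W_v=\sum_{u\in A}w_{u,v}$. Since $H$ is acyclic, the final active set equals $A$ exactly when $\theta_v\le W_v$ for the non-seeds in $A$ and $\theta_v>W_v$ outside $A$. Given this event, the ratios $\theta_v/W_v$ of the non-seeds in $A$ are independent and uniform, and users outside $A$ are never observed.

Let $H_A$ be the network induced on $A$, with the weights into each non-seed $v$ divided by $W_v$. Because the rule is scale-free, the conditioned process is the process on $H_A$. Likewise, the parents in $A$, conditioned on the active set being $A$, are distributed as the parents in $H_A$. The two sides of (2) are thus averages over $A$ with the same weights, so (2) holds in some $H_A$ with $o\in A$. Replace $H$ by this network.

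Now take two inputs $x$ and $y$. Turn each red seed into an ordinary user with a weight-1 edge from $x$, and each blue seed into one with a weight-1 edge from $y$. Give these users the window $[\tau+1,\tau+1]$, and delay all other windows by $\tau+1$. Put $d=t^*+2$. Add an output with a weight-1 edge from $o$ and window $[\tau+d,\tau+d]$.

The output picks only once, and the choice of $t^*$ gives the timing claims in (G1). With steady and present inputs and no seeds, the process inside depends only on the two input colors. This gives (G2).

Let $w$ be the probability that the trail leaves through $y$. When the inputs differ, let $\beta$ and $\beta'$ be the probabilities that the output copies a blue $y$ and a red $y$, respectively. By (2), $(\beta,\beta')\ne(w,w)$. Exchanging the color names exchanges $\beta$ and $\beta'$, so assume $\beta\ge\beta'$.

If $\beta>w$, make $y$ the messenger, so that $(a,b,r)=(w,\beta,\beta')$. Otherwise $\beta'<w$. Make $x$ the messenger, so that $(a,b,r)=(1-w,1-\beta',1-\beta)$. □

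### 3.2 Amplifying the Gate

Consider gates with $a\le\eta$ and $b\ge1-\eta$. Such a gate is a *copy gate* if $r\ge1-\eta$, and a *veto gate* if $r\le\eta$. We call $\eta$ its error. In either type the carrier decides whether the output is active. When both inputs are present, a copy gate transmits the messenger's color, while a veto gate outputs blue if either input is blue.

The following amplification is the series-parallel method of Moore and Shannon [12], with the polynomial used by Valiant [14]. It applies here because activation and color obey the same recursion from different starting points.

**Lemma 2.** *Start from a gate with $b>a$ and $b\ge r$. For every $\eta\in(0,1/8)$, one can construct a gate of error $\eta$ whose size and duration are polynomial in $\log(1/\eta)$. It is a copy gate if $r=b$, and a veto gate if $r<b$.*

*Proof.* Two gates can be combined in two ways, with $T_1$ scheduled when $T_2$ ends:

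$$\text{nesting: }T_1\big(c;\,T_2(c;m)\big),\qquad\qquad\text{repeating: }T_1\big(T_2(c;m);\,m\big).$$

Both preserve (G1) and (G2). Under nesting, the trail reaches $m$ exactly when it leaks in both gates. Similarly, the output has the color of $m$ exactly when both gates transmit it, because if $T_2$ does not, then $T_1$ sees only the carrier's color. So each of the three parameters combines as $x_1x_2$. By the same argument with the inputs exchanged, each combines as $1-(1-x_1)(1-x_2)$ under repeating.

Put $\alpha=a$ if $r=b$, and $\alpha=\max\{a,r\}$ otherwise. Then $\alpha<b$. Nest $j$ copies of the gate and repeat the result $\lceil 3/b^j\rceil$ times. A parameter equal to $b$ becomes at least $1-e^{-3}>7/8$. A parameter at most $\alpha$ becomes at most $4(\alpha/b)^j$, which is below $1/8$ for a large constant $j$.

Next, nest two copies and repeat the result twice. This applies $x\mapsto1-(1-x^2)^2$, which turns an error $\xi$ at either end of $[0,1]$ into at most $4\xi^2$. After $k$ such rounds, the error is at most $2^{-2^k}$, and the size and duration have grown by a factor $4^k$. □

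Say that a gate *works* if its trail leaves through the carrier and, in the situation of (G2), its output has the intended color. Each gate works with probability at least $1-2\eta$.

Suppose that a working gate has no seed, and that its inputs are steady and each present or absent. Then its output is active by step $\tau+d$ exactly when the carrier is present. If in that case the messenger is absent or agrees with the carrier, the output has the carrier's color, because no other product reaches it in time.

### 3.3 From Gates to Hardness

In both lemmas below, the merchant is red and the rival has one blue seed. The gates are those of Lemma 2.

**Lemma 3.** *If a rule has copy gates, then distinguishing the two cases of Theorem 3 is **NP**-hard on acyclic networks with windows.*

Copy gates can test whether the set of active inputs satisfies a formula. We repeat the test in every block of a large tree, so a seed placed inside the circuit gains only nearby users. The proof is in Appendix A.

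**Lemma 4.** *If a rule has veto gates, then for every $\epsilon>0$, MERCHANT SEEDING is **NP**-hard to approximate within $n^{1-\epsilon}$ on acyclic networks with windows.*

Veto gates give red only conjunctions. We obtain disjunctions from timing: blue reaches a gate in time only along an edge that the red seeds fail to cover. The proof is in Appendix B.

*Proof of Theorem 2.* Under a neutral rule, the spread is the coverage function $\ell_i$. Greedy selection on sampled trails gives part 1 [1, 9, 11].

Otherwise, Lemmas 1 and 2 supply copy gates or veto gates. The initial gate and the constant $j$ depend only on the rule, so they can be built into the reduction. Lemma 3 or Lemma 4 then gives part 2. □

Theorem 3 follows from the construction for Lemma 3, with paths in place of windows. See Appendix C.

## 4 SWITCHING WITH GUARANTEES

We now show that neutrality leaves room for users who change their minds (§ 4.1), and we give an algorithm for the host (§ 4.2).

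### 4.1 Two Neutral Rules

Fix $\kappa\in(0,1]$. In both rules below, friends are drawn in proportion to weight.

- **Batch imitation.** A user adopts as in K-LT. At each later pick, with probability $\kappa$, she copies the current product of a friend drawn from those newly observed at her activation.
- **Full imitation.** A user adopts by any rule. At each later pick, with probability $\kappa$, she copies the current product of a friend drawn from all her active friends.

With the remaining probability she keeps her product.

**Theorem 4. (Neutral Switching).** *For any number of products, batch imitation is neutral on all networks, and full imitation is neutral on all networks without windows. Cycles are allowed in both cases.*

*Proof.* For batch imitation, condition on all activation times. The parents of active non-seeds are then independent, and each is drawn by weight from the batch newly observed at activation. Let $q_v$ be the conditional probability that the first seed on the trail of $v$ lies in $S_i$. Then $q_v$ is the weighted average of $q_u$ over the batch of $v$. By induction on time, $v$ holds product $i$ with probability $q_v$ at every step from her activation on.

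For full imitation, let $S=\bigcup_i S_i$ and condition on the final active set $A$. Consider the walk on $A$ that moves to an active friend drawn by weight and stops on reaching $S$. It stops almost surely, since every user in $A$ can reach $S$. Tracing the product of $v$ backward in time, until the end of the activation phase, gives a lazy version of this walk. So the probability that $v$ holds $i$ tends to the probability that the walk from $v$ stops in $S_i$.

In the parent model, the active set is $A$ exactly when the parent edges of $A\setminus S$ form a spanning forest of $A$ rooted at $S$, and no user outside $A$ has a parent in $A$. These two conditions involve different users. Given $A$, a forest therefore has probability proportional to the product of its edge weights.

Wilson's theorem [15] says that, in a rooted forest with this law, the path from $v$ to the roots is distributed as the loop erasure of the walk above. Erasing loops does not change the endpoint. Summing over $v$ and averaging over $A$ gives $\sigma_i=\ell_i$. □

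### 4.2 The Select-and-Split Algorithm

Let $g(x)=\max\{\sum_i g_i(x_i):x_i\ge0,\ \sum_i x_i=x\}$. For concave contracts, the maximum is attained by filling the linear pieces of the $g_i$ in order of slope, with first pieces preferred in ties. Hence $g$ is concave and nondecreasing, and all merchants but one receive $0$ or $I_i$.

Algorithm 1 selects all seeds together and then divides them, following the two-stage approach of [11]. The selection step is ROI-Greedy [8].

**Algorithm 1** Select-and-Split

1. Sample the trails of $\Theta\big(n\epsilon^{-2}(n\log(h+1)+\log(1/\delta))\big)$ independent, uniformly random users, with fresh parents each time. Let $\hat\sigma(S)$ be $n$ times the fraction of these trails that meet $S$.
2. Put $\mu=1-(1+\epsilon)\lambda$ and $f(S)=\mu\,g(\hat\sigma(S))/(1+\epsilon)$.
3. Starting from $S=\emptyset$, add a user maximizing $(f(S\cup\{v\})-f(S))/c(v)$ as long as this ratio exceeds 1.
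4. Give each $u\in S$ a *credit* equal to $n$ times the fraction of trails whose first member of $S$ is $u$.
5. Compute an optimal split $(x_i)$ of $\hat\sigma(S)$ with $x_i\in\{0,I_i\}$ for all $i$ except one merchant $j$.
6. For each $i\ne j$ with $x_i=I_i$, assign unused seeds to $i$ until the next would take its total credit above $I_i$. Give the remaining seeds to $j$.

**Theorem 5. (Approximation Guarantee).** *Suppose that the rule is neutral on the given network, that $\gamma_r\le\gamma_p$, and that $\sigma(\{v\})\le\lambda I_i$ for all $v$ and $i$, where $\lambda+2\epsilon\le1$. Let $\mathbb S^o$ be an optimal allocation, and assume that its profit is positive. Algorithm 1 runs in polynomial time and, with probability at least $1-\delta$, returns $\mathbb S$ with*

$$P(\mathbb S)\ \ge\ (1-\lambda-2\epsilon)\,P(\mathbb S^o)-C(\mathbb S^o)\ln\frac{R(\mathbb S^o)}{C(\mathbb S^o)}.$$

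As $\lambda,\epsilon\to0$, this becomes the single-merchant bound of [8]. In the bound stated for DSS in [3], the last term is multiplied by $h$. The proof is in Appendix D.

## 5 RELATED WORK

**Competitive Threshold Models.** Borodin, Filmus and Oren [2] showed that several competitive versions of LT, including WPCLT, are not submodular. They also proved square-root hardness for a family in which products have separate weights and thresholds. We know of no earlier polynomial inapproximability bound for WPCLT itself. Lu et al. [11] introduced K-LT and proved it submodular. Theorem 1 and Corollary 1 are converses to their result. Chen and Zhang [4] determined which parameter values make the comparative independent cascade model submodular.

**Amplifying Nonlinearity.** Goyal and Kearns [7] separate the decision to adopt from the choice of product. By composing a nonlinear choice function with itself, they show that small departures from proportional choice can give an unbounded advantage at equilibrium. This is the closest precursor of our theme, although it does not concern approximation or later switching.

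For one product, Schoenebeck and Tao [13] prove $n^{\tau}$-hardness for every fixed 2-quasi-submodular threshold function, where $\tau>0$ depends on the function. Li et al. [10] prove a related result for almost submodular thresholds. Both amplify a local effect into logical gates, as we do. In our setting activation remains linear, and all the hardness comes from product choice.

**Voter Dynamics and Profit.** The connection between imitation and random walks is classical. It has been used for seeding [5] and for stubborn agents [16]. Theorem 4 combines it with Wilson's theorem [15] on the random active set of an LT cascade. The contracts are those of [3], and the greedy profit bound is due to [8].

## 6 CONCLUSION

Under LT activation, a local rule keeps all spreads submodular only if it reproduces the K-LT spreads. For scale-free two-product rules on acyclic networks with windows, the same condition separates a constant-factor approximation from $n^{1-\epsilon}$-hardness.

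The dichotomy leaves four cases open: rules that are not scale-free, rules that deviate only on cyclic networks, rules that deviate only when three or more products meet, and general rules on networks without windows. Theorem 1 applies to all four.

## REFERENCES

[1] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. 2014. Maximizing social influence in nearly optimal time. In *SODA*.

[2] A. Borodin, Y. Filmus, and J. Oren. 2010. Threshold models for competitive influence in social networks. In *WINE*.

[3] X. Chang, X. Ke, L. Chen, C. Ge, Z. Wei, and Y. Gao. 2023. Host profit maximization: Leveraging performance incentives and user flexibility. *PVLDB*, extended version.

[4] W. Chen and H. Zhang. 2017. Complete submodularity characterization in the comparative independent cascade model. arXiv:1702.05218.

[5] E. Even-Dar and A. Shapira. 2007. A note on maximizing the spread of influence in social networks. In *WINE*.

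[6] M. R. Garey, D. S. Johnson, and L. Stockmeyer. 1976. Some simplified NP-complete graph problems. *Theoretical Computer Science* 1.

[7] S. Goyal and M. Kearns. 2012. Competitive contagion in networks. In *STOC*.

[8] T. Jin, Y. Yang, R. Yang, J. Shi, K. Huang, and X. Xiao. 2021. Unconstrained submodular maximization with modular costs: Tight approximation and application to profit maximization. *PVLDB* 14, 10.

[9] D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the spread of influence through a social network. In *KDD*.

[10] Q. Li, W. Chen, X. Sun, and J. Zhang. 2017. Influence maximization with ε-almost submodular threshold functions. In *NIPS*.

[11] W. Lu, F. Bonchi, A. Goyal, and L. V. S. Lakshmanan. 2013. The bang for the buck: Fair competitive viral marketing from the host perspective. In *KDD*.

[12] E. F. Moore and C. E. Shannon. 1956. Reliable circuits using less reliable relays. *Journal of the Franklin Institute* 262.

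[13] G. Schoenebeck and B. Tao. 2017. Beyond worst-case (in)approximability of nonsubmodular influence maximization. arXiv:1710.02827.

[14] L. G. Valiant. 1984. Short monotone formulae for the majority function. *Journal of Algorithms* 5.

[15] D. B. Wilson. 1996. Generating random spanning trees more quickly than the cover time. In *STOC*.

[16] E. Yildiz, A. Ozdaglar, D. Acemoglu, A. Saberi, and A. Scaglione. 2013. Binary opinion dynamics with stubborn agents. *ACM Transactions on Economics and Computation* 1, 4.

## APPENDIX

Throughout, $u^*$ is the blue seed, and a part of the network is *clean* if it contains no seed. Each reduction starts from an instance of size $N$, which we may assume is large. It uses a number $M\in[N^q,2N^q]$, for a large constant $q$, and gates of error $\eta=M^{-3}$. Exponents written $O(1)$ depend only on the rule.

## A PROOF OF LEMMA 3

We reduce from 3-SAT with $N$ variables and at most $N$ clauses.

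**Selectors.** Define

$$\mathrm{SEL}(x;p,p')=T\big(\,T(u^*;p')\,;\ T(x;p)\,\big).$$

Suppose that its three copy gates are clean and work. Then its output is active. If $x$ and $p$ are active, the output has the color of $p$. If $x$ is inactive and $p'$ is active, it has the color of $p'$.

**Blocks.** A block has inputs $x_1,\dots,x_N,y$. It first forms $x_j'=T(x_j;u^*)$ for every $j$, and sets $y_0=y$. For the $k$-th clause, it starts with $z=u^*$ and processes the literals in turn:

$$z\leftarrow\mathrm{SEL}(x_j';\,y_{k-1},\,z)\quad\text{for a positive occurrence of variable }j,$$

$$z\leftarrow\mathrm{SEL}(x_j';\,z,\,y_{k-1})\quad\text{for a negative occurrence of variable }j.$$

The final $z$ is $y_k$. The outputs of the block are $x_1',\dots,x_N'$ and the last $y_k$.

Arrange $M$ blocks in a complete binary tree, each reading the outputs of its parent block. The root reads $N+1$ source users with no incoming edges. Schedule all gates one after another in topological order. By (G1) and induction, every gate input is steady and is either present or never active, wherever the seeds lie.

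Let $\Lambda=(N\log M)^{O(1)}$ bound both the size of a block and $N+2$. Then $M\le n\le2M\Lambda$. For large $q$ we have $6\Lambda\le n^\epsilon$, and all gates work except with probability at most $2\eta n\le1/n$. Suppose that they all work.

**Behavior of a clean block.** The user $x_j'$ is active exactly when $x_j$ is, and she is then blue. Regard variable $j$ as true in this block when $x_j$ is active. A false literal preserves the color of $z$. A true literal gives $z$ the color of $y_{k-1}$, provided that $y_{k-1}$ is active.

So if the formula is satisfied and $y$ is red, the last output is red. If clause $k$ is false, then $y_k$ is blue whatever the state of $y_{k-1}$. The later clauses then receive only blue, and no output of the block is red.

**Satisfiable formulas.** Seed the source $y$ and the sources of the true variables. These are at most $N+1\le n^\epsilon$ seeds, and every block has a red output. The spread is at least $M/2\ge n/(4\Lambda)\ge n^{1-\epsilon}$.

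**Unsatisfiable formulas.** Let $S$ be any nonempty red seed set. Whatever assignment a clean block sees, some clause is false, so the block has no red output. A clean block with a clean parent therefore contains no red user.

Red users are thus confined to seeded sources, the root, the blocks with seeds and their children. There are at most $|S|+(3|S|+1)\Lambda\le5\Lambda|S|$ of them. The event that some gate does not work adds at most 1 to the expectation. The spread is at most $6\Lambda|S|\le n^\epsilon|S|$. □

## B PROOF OF LEMMA 4

It is **NP**-hard to decide whether a graph with $N$ vertices and maximum degree 3 has a vertex cover of size $k$ [6]. Put

$$L'=\lceil2^{11}\ln(1/\eta)\rceil,\qquad L=(k+1)L'+1,\qquad K=Lk+1.$$

Take $L$ disjoint copies of the graph, and number all their vertices $1,\dots,NL$. Let $d$ be the duration of a veto gate, and put $\tau_v=v(d+4)$. The seed budget is $K$.

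**Signal users.** Each vertex $v$ has a user $x_v$, who has edges of weight $1/4$ from at most four *feeders*.

- For each neighbor $u<v$, an *edge feeder* has one incoming edge, of weight $1/2$, from $x_u$.
- A *late feeder* has one incoming edge, of weight $1/2$, from $u^*$. Its window is the single step $\tau_v+d+1$.

A further user $z$ has a weight-1 edge from $u^*$. All these users, other than late feeders, have window $[1,1]$. In particular, all are steady.

We claim that, for any seeds, $x_v$ is active by step $\tau_v+d+2$ or never. By induction on $v$, each of her edge feeders is active by step $\tau_v-1$ or never. Her late feeder is a seed, or is activated at step $\tau_v+d+1$, or is never active. This proves the claim. It also shows that $x_v$ is either present or absent for a gate scheduled at $\tau_v$.

**Testers and layers.** Build $K+1$ *testers*. Each is a chain $t_0=z$, $t_v=T(t_{v-1};x_v)$ for $v=1,\dots,NL$, with its $v$-th gate scheduled at $\tau_v$. Its output is $t_{NL}$.

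Then add $M$ *layers*, each with $K+1$ *rows*. Let $o_1,\dots,o_{K+1}$ be the outputs of the preceding layer, or of the testers in the case of the first layer. Row $j$ is the chain $y_0=o_j$, $y_i=T(y_{i-1};o_i)$ for $i=1,\dots,K+1$, with output $y_{K+1}$. Schedule these gates one after another, after the testers.

Let $\Lambda=(N\log M)^{O(1)}$ bound $K+1$, the size of a layer, and the total size of everything before the layers. Then $M\le n\le2M\Lambda$.

All gates work except with probability at most $2\eta n$. Suppose that they do. The user $z$ is active by step 1. By (G1), every carrier is then present and every gate output is active on time, even in gates with seeds. Outputs are steady, so later activations cannot change them.

**A cover exists.** Seed $z$, and seed $x_v$ for the cover vertices $v$ in every copy. If $x_v$ is not a seed, all neighbors of $v$ are in the cover. Through step $\tau_v+d$, she then sees only red. So every tester outputs red, and so does every row. The spread is at least $M/2$.

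**No cover exists.** Fix at most $K$ red seeds. Charge a seed to $v$ if it is $x_v$ or one of her feeders. At least $L-K/(k+1)=L'$ copies receive at most $k$ charges. Each of these copies has an edge $uv$, with $u<v$, whose endpoints are both uncharged. Consider the following event.

- The parent of $x_u$ is her late feeder, whose parent is $u^*$.
- The parent of $x_v$ is the edge feeder for $uv$, whose parent is $x_u$.
- All other edge feeders of $x_u$ and $x_v$ have no parent.

Its probability is at least $\frac18\cdot\frac18\cdot2^{-5}=2^{-11}$. On this event, $x_u$ and $x_v$ see only blue, and $x_v$ is active by step $\tau_u+d+4\le\tau_v$. The events in different copies are independent. So, except with probability $\eta$, some $x_v$ is present and blue at step $\tau_v$.

At least one tester is clean, and it then outputs blue. Every layer has a clean row. By induction over the layers, every clean row outputs blue. A clean layer that follows a clean layer therefore contains no red user, so red occurs in at most $2K+1$ layers.

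For large $q$, the excluded events have total probability at most $1/n$. The spread is then at most $(2K+2)\Lambda+1\le3\Lambda^2$. The ratio between the two cases is at least $n/(12\Lambda^3)$, which exceeds $n^{1-\epsilon}$ for large $q$. □

## C PROOF OF THEOREM 3

A *relay* is a user with a single incoming edge, of weight 1. Without windows, a user's activation time is the distance along her trail to the first seed. It is at most her *depth*, the length of the longest path ending at her.

**The initial gate.** The output has an edge of weight $a$ from the messenger, and an edge of weight $1-a$ from a relay fed by the carrier. Call the inputs *timely* if both are eventually active, and the messenger is steady and is activated no later than the carrier. We replace (G1) and (G2) by the following property.

**(W)** In a clean gate with timely inputs, the output is steady. It is activated no earlier than the messenger and at most $d$ steps after the carrier. Unless the carrier always agrees with the messenger, the output takes the messenger's color with probability $b$, for either color.

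In the initial gate, $d=2$. With probability $a$, the output is activated while she sees only the messenger. Otherwise she is activated when she sees both friends.

For an order-blind rule, all users are steady, and $a=1/2$ gives $b=3/4$. For DSS, take $a=2/3$. The messenger's product is then always the heavier one, so $b=1$ and the output never switches, even if the carrier does. In both cases $b>a$.

**Amplification.** Repeating preserves (W), because the output of $T_2$ is not activated before the messenger. Nesting preserves (W) if we put $d_2$ relays before the carrier input of $T_1$, where $d_2$ is the duration of $T_2$. The parameters combine as in Lemma 2. Each round multiplies size and duration by at most a constant. We obtain copy gates of error $\eta$ and size $\Delta=(\log(1/\eta))^{O(1)}$.

Such a gate *works* if its trail leaves through the carrier and, when it is clean and its inputs are timely, it copies the messenger. This fails with probability at most $2\eta$.

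**Timing the circuit.** Use the network of Appendix A. The gates $T(x_j;u^*)$ need no change, since their messenger is active from step 0. In each $\mathrm{SEL}(x;p,p')$, make two changes.

1. Put $\mathrm{depth}(p)$ relays before the carrier input of $T(x;p)$.
2. Put $\max\{\mathrm{depth}(p'),\mathrm{depth}(T(x;p))\}$ relays before the carrier input of $T(u^*;p')$.

These relays belong to the block. Consider a clean block whose gates work. In the two inner gates of a selector, an active messenger is never later than the carrier. The same holds in the outer gate, because the trail of its carrier passes through the relays added in step 2.

Let $D=O(\log M)$ be the number of levels of the tree. Every $x_j'$ has depth at most $\Delta D$. Hence the depth of a selector's output exceeds the larger of the depths of $p$ and $p'$ by at most $\Delta(D+3)$. All depths are thus $O(N\Delta D^2)$, and blocks still have size $(N\log M)^{O(1)}$.

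**Correctness.** For a satisfiable formula, all blocks are clean. When all gates work, their outputs are steady by induction, and the argument of Appendix A applies unchanged.

For an unsatisfiable formula, the inputs of a clean block may switch under DSS. Appendix A uses only three facts about such a block.

- A gate's output is active exactly when its carrier is.
- A gate that receives only blue outputs only blue.
- A gate with timely inputs and a blue messenger outputs steady blue.

The third fact is used for $T(x_j;u^*)$, and for the outer gate of a selector at a negative literal of a false clause. In both places the messenger is steady and blue, and (W) places no condition on the carrier's product. So a clean block never has a red output, and the count in Appendix A applies. □

## D PROOF OF THEOREM 5

Let $\hat\ell_i$ be the estimate of $\ell_i$ from the sampled trails. We have $\ell_i\ge1$ whenever $S_i\ne\emptyset$. Chernoff bounds and a union bound over the $(h+1)^n$ allocations show that, with probability at least $1-\delta$, every $\hat\ell_i$ is within a factor $1\pm\epsilon$ of $\ell_i=\sigma_i$. The same then holds for $\hat\sigma$ and $\sigma$. Assume this event. We repeatedly use $g_i(tx)\ge t\,g_i(x)$ and $g(tx)\ge t\,g(x)$ for $t\in[0,1]$, which follow from concavity.

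**Splitting.** A merchant's total credit is $\hat\ell_i$. Each seed has credit at most $(1+\epsilon)\lambda\min_i I_i$. No merchant $i\ne j$ receives more than $x_i$, so enough credit always remains for the others. Each $i\ne j$ therefore receives at least $\mu x_i$, and $j$ receives at least $x_j$. Hence

$$R(\mathbb S)\ \ge\ \frac{1}{1+\epsilon}\sum_i g_i(\hat\ell_i)\ \ge\ \frac{\mu}{1+\epsilon}\,g(\hat\sigma(S))\ =\ f(S).$$

Let $O$ be the set of all seeds in $\mathbb S^o$. By (1), $R(\mathbb S^o)\le g(\sigma(O))$. Thus

$$f(O)\ \ge\ \frac{\mu(1-\epsilon)}{1+\epsilon}\,R(\mathbb S^o)\ \ge\ (1-\lambda-2\epsilon)\,R(\mathbb S^o).$$

**Selection.** We include a short proof of the bound of [8] in the form that we need. The function $f$ is monotone and submodular, being a concave nondecreasing function of a coverage function. Continue the greedy order through all users. Let $F(x)$ interpolate linearly the values of $f$ on the prefixes, as a function of their cost, and let $F$ be constant beyond the last prefix.

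The slopes of $F$ are nonincreasing, so $F(x)-x$ is maximized at the prefix $S$ chosen by the algorithm. By submodularity and the greedy choice, $F'(x)\ge(f(O)-F(x))/C(O)$ wherever the derivative exists. Integrating gives, for every $t\ge0$,

$$P(\mathbb S)\ \ge\ f(S)-C(S)\ \ge\ (1-e^{-t})f(O)-t\,C(O).$$

Taking $t=\ln\big(R(\mathbb S^o)/C(\mathbb S^o)\big)$ proves the theorem. □
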